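# A Short Proof of Two-Sided Concentration for Histogram Estimates of Bayes Error Rate and Shannon Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Honorio and Jaakkola (2013) showed that histograms estimate the Bayes error rate and the Shannon entropy of Lipschitz densities with two-sided exponential guarantees. We give a short proof of their entropy theorem. The error due to binning, which takes up most of the original argument, is bounded in one line by replacing the density with an upper bound inside the logarithm only. The result holds for any number of bins and removes a logarithmic factor from the binning term. We also treat the Bayes error rate and unbounded variables, where one published constant has to be corrected.

## 1. Introduction

A histogram is the most direct way to estimate a functional of an unknown density. It makes a *sampling error*, because the bin probabilities are estimated, and a *binning error*, because the density varies within each bin. Honorio & Jaakkola (2013), hereafter HJ, bounded both errors for Lipschitz densities. Their Theorem 5 concerns the Bayes error rate and has a short proof. Their Theorem 11 concerns the Shannon entropy. It contains the difficulty of their paper, and it is our main subject.

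The obstacle is that the slope of $-u\log u$ is unbounded at zero and at infinity. HJ control the change of $-p(x)\log p(x)$ at each point. They need separate inequalities for upward and downward perturbations, a minimization over perturbations, and a global upper bound on $p$. For the opposite direction they prove an integral form of the log sum inequality (see their Propositions 8 and 9 and Lemma 10).

The closest later result is Theorem 3 of (Pichler et al., 2020), an explicit confidence bound for the same estimator. Its sampling term is sharper and is taken from (Antos & Kontoyiannis, 2001; Paninski, 2003). Its binning term takes six lemmas and keeps a logarithmic factor. It also requires sufficiently many bins and a density that vanishes on the boundary.

Approximation errors without the logarithm appear in (Han et al., 2020), a study of mean squared error over larger smoothness classes, with unspecified constants. There, kernel smoothing is handled by a $\chi^2$ bound and a maximal inequality. Histograms are handled by a Jensen gap and an $L_2$ approximation bound (their Appendix D.5). We therefore do not claim the order of our binning term as new.

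Our contribution is the proof. In $-\int p\log p$, we bound the factor $\log p$ and integrate the factor $p$ exactly. This is the classical observation that Shannon entropy is at least min-entropy. A related use of the peak of the density in each bin appears in (Daniels et al., 2026). The mass of the bin then cancels the large slope of the logarithm, so neither small nor large densities need separate treatment. For the sampling error we follow HJ in using Hoeffding's inequality and the standard continuity of $u\log u$ (compare Cover & Thomas, 2006, Theorem 17.3.3), which we read off from one integral.

The whole proof consists of eqs. (1) and (2) and the two paragraphs after Theorem 4. We work in one dimension until Section 5.

## 2. Preliminaries

Logarithms are natural, $0\log 0=0$, and $\delta\in(0,1)$.

**Definition 1.** *A density $p$ is $K$-Lipschitz on a set if $|p(x)-p(y)|\le K|x-y|$ for all $x,y$ in that set.*

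Let $\mathcal D$ be the union of $T$ nonoverlapping compact intervals $d_1,\dots,d_T$, the *bins*, each of length $h=|\mathcal D|/T$. We do not assume that $\mathcal D$ carries all the probability. Let $\bar p_t=\int_{d_t}p$, and let $\widehat p_t$ be the fraction of $N$ i.i.d. samples from $p$ that fall in $d_t$. Put

$$Z=\frac{Kh}{2},\qquad \beta=TZh=\frac{K|\mathcal D|^2}{2T}.$$

We use two elementary facts, as HJ do. First, if $p$ is $K$-Lipschitz on $\mathcal D$, then for $x\in d_t$,

$$\Big|p(x)-\frac{\bar p_t}{h}\Big|\le\frac1h\int_{d_t}K|x-y|\,dy\le Z. \tag{1}$$

Second, a mean of $N$ i.i.d. variables in $[0,1]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$ (Hoeffding, 1963). By the union bound,

$$\mathbb P\Big[\max_t|\widehat p_t-\bar p_t|>\varepsilon\Big]\le 2Te^{-2N\varepsilon^2}. \tag{2}$$

## 3. Bayes error rate

This section condenses the argument of HJ and is included for completeness. Section 4 does not depend on it.

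### 3.1. Bounded Domain

For a second density $q$, define $\bar q_t$ and $\widehat q_t$ in the same way, from $N$ samples of $q$. Let $\mathcal B_{\mathcal D}=\int_{\mathcal D}\min(p,q)$ and $\widehat{\mathcal B}=\sum_t\min(\widehat p_t,\widehat q_t)$.

**Theorem 2.** *Let $p$ and $q$ be $K$-Lipschitz on $\mathcal D$, and let $\varepsilon=\sqrt{\frac1{2N}\log\frac{4T}\delta}$. With probability at least $1-\delta$,*

$$\widehat{\mathcal B}-T\varepsilon-\beta\le\mathcal B_{\mathcal D}\le\widehat{\mathcal B}+T\varepsilon .$$

*Proof.* By monotonicity of the integral and eq. (1),

$$\min(\bar p_t,\bar q_t)\ge\int_{d_t}\min(p,q)\ge\min(\bar p_t,\bar q_t)-Zh .$$

Apply eq. (2) to both samples. With probability at least $1-\delta$, every $\min(\widehat p_t,\widehat q_t)$ is within $\varepsilon$ of $\min(\bar p_t,\bar q_t)$. Now sum over $t$. □

### 3.2. Unbounded Domain

**Theorem 3.** *Suppose also that $p$ and $q$ each have mass at most $\gamma$ outside $\mathcal D$. With probability at least $1-\delta$,*

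$$\widehat{\mathcal B}-T\varepsilon-\beta\le\int_{\mathbb R}\min(p,q)\le\widehat{\mathcal B}+T\varepsilon+\gamma .$$

*Proof.* The integral of $\min(p,q)$ outside $\mathcal D$ lies in $[0,\gamma]$. Add it to the bounds of Theorem 2. □

For $T=N^{1/4}$, these are Theorems 5 and 6 of HJ with identical constants.

## 4. Shannon entropy

We now show that the entropy has the same binning bound $\beta$ as the Bayes error rate, with an equally short proof.

### 4.1. Bounded Domain

Let $\varphi(u)=-u\log(u/h)$. The entropy on $\mathcal D$ and its histogram estimate are

$$\mathcal H_{\mathcal D}=-\int_{\mathcal D}p\log p,\qquad \widehat{\mathcal H}=\sum_t\varphi(\widehat p_t).$$

**Theorem 4.** *Let $p$ be $K$-Lipschitz on $\mathcal D$, and put*

$$\varepsilon=\min\Big(1,\sqrt{\tfrac1{2N}\log\tfrac{2T}\delta}\Big),\qquad \sigma=T\varepsilon\Big(\log\frac e\varepsilon+|\log h|\Big).$$

*With probability at least $1-\delta$,*

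$$\widehat{\mathcal H}-\sigma-\beta\le\mathcal H_{\mathcal D}\le\widehat{\mathcal H}+\sigma. \tag{3}$$

*Proof.* On a bin with $\bar p_t>0$, apply in turn Jensen's inequality for the concave function $-u\log u$, eq. (1), and $\log(1+z)\le z$ with $z=Zh/\bar p_t$:

$$\varphi(\bar p_t)\;\ge\;-\int_{d_t}p\log p\;\ge\;-\bar p_t\log\Big(\frac{\bar p_t}h+Z\Big)\;\ge\;\varphi(\bar p_t)-Zh. \tag{4}$$

On a bin with $\bar p_t=0$, both $\varphi(\bar p_t)$ and the integral vanish. Summing gives $0\le\sum_t\varphi(\bar p_t)-\mathcal H_{\mathcal D}\le\beta$.

With probability at least $1-\delta$, we have $|\widehat p_t-\bar p_t|\le\varepsilon$ for all $t$. This is eq. (2) if $\varepsilon<1$, and is trivial if $\varepsilon=1$. For $0\le a\le b\le1$ with $b-a\le\varepsilon$,

$$\varphi(b)-\varphi(a)=\int_a^b\log\frac1u\,du-(b-a)+(b-a)\log h. \tag{5}$$

Since $\log\frac1u$ is nonnegative and decreasing on $(0,1]$, the integral lies between $0$ and $\int_0^\varepsilon\log\frac1u\,du=\varepsilon\log\frac e\varepsilon$. So does $b-a$, and hence their difference is at most $\varepsilon\log\frac e\varepsilon$ in absolute value. Summing over the bins gives $|\widehat{\mathcal H}-\sum_t\varphi(\bar p_t)|\le\sigma$, and eq. (3) follows. □

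It remains to compare constants. The next statement is Theorem 11 of HJ, in the form that their proof derives.

**Corollary 5.** *Let $p$ be a $K$-Lipschitz density with domain $\mathcal D$. Let $T=N^{1/4}$ and $L=\frac14\log N+\log\frac2\delta$, and assume $h\le1$ and $L\le2N$. With probability at least $1-\delta$,*

$$\widehat{\mathcal H}-\varepsilon^{(1)}-\varepsilon^{(2)}\le\mathcal H_{\mathcal D}\le\widehat{\mathcal H}+\varepsilon^{(1)},$$

*where*

$$\varepsilon^{(1)}=\frac{\sqrt{L/32}}{N^{1/4}}\Big(\log\frac{4e^4}{|\mathcal D|^4}+3\log N-2\log L\Big),$$

$$\varepsilon^{(2)}=-\frac{K|\mathcal D|^2}{2N^{1/4}}\log\min\Big(\frac{K|\mathcal D|}{2N^{1/4}},\frac{|\mathcal D|}{e+eK|\mathcal D|^2/2}\Big),$$

*and $\varepsilon^{(2)}=0$ when $K=0$.*

*Proof.* Substituting $\varepsilon=\sqrt{L/(2N)}$ gives $\sigma=T\varepsilon\log\frac e{\varepsilon h}=\varepsilon^{(1)}$. For $K>0$ we have $\varepsilon^{(2)}=\beta\log\max(1/Z,eM)$, where

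$$M=\frac1{|\mathcal D|}+\frac{K|\mathcal D|}2\ge\sqrt{2K}\ge2\sqrt Z .$$

Either $1/Z\ge e$ or $M\ge2/\sqrt e>1$. In both cases $\varepsilon^{(2)}\ge\beta$. □

The printed statement in HJ differs from Corollary 5 in two ways.

- It omits the minus sign in $\varepsilon^{(2)}$, although the last display of their proof has the correct sign. With the printed sign, the interval is empty for large $K$.
- It omits the conditions $h\le1$ and $L\le 2N$. They assume the first in the proof of their Theorem 11. They use the second, as $\varepsilon\le1$, in the proof of their Proposition 7. Some restriction is necessary: $\varepsilon^{(1)}$ is negative when $h\sqrt{L/(2N)}>e$, and the interval for a uniform density is then empty.

Theorem 4 itself needs neither condition.

### 4.2. Unbounded Domain

Theorem 4 allows mass outside $\mathcal D$, so only the entropy of the tails remains to be bounded. Here $\mathcal D$ is an interval, as in the tail bounds of HJ. They identified triangular and Gaussian tails as the extreme cases. We replace their extremal arguments with two pointwise inequalities.

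**Theorem 6.** *Let $p$ be $K$-Lipschitz on $\mathbb R$, with $\int x^2p\le\nu$ and with mass at most $\gamma$ outside the interval $\mathcal D$. With probability at least $1-\delta$, the entropy $\mathcal H=-\int_{\mathbb R}p\log p$ satisfies*

$$\widehat{\mathcal H}-\sigma-\beta+\varepsilon^{(3)}\le\mathcal H\le\widehat{\mathcal H}+\sigma+\varepsilon^{(4)},$$

*where*

$$\varepsilon^{(3)}=\min\Big(0,\frac\gamma2\log\frac e{2K\gamma}\Big),\qquad \varepsilon^{(4)}=\max\Big(\frac{3\gamma}2,\frac\gamma2\log\frac{2\pi e\nu}{\gamma^3}\Big).$$

*Proof.* Let $m\le\gamma$ be the mass outside $\mathcal D$, and let $\tau=-\int_{\mathbb R\setminus\mathcal D}p\log p$. By Theorem 4, it suffices to show $\varepsilon^{(3)}\le\tau\le\varepsilon^{(4)}$. We may assume $m>0$.

For the lower bound, let $G(x)=\int_x^\infty p$. Integrating $p(x+s)\ge p(x)-Ks$ over $0\le s\le p(x)/K$ gives $p(x)^2\le2KG(x)$. In particular, $p$ is bounded, so $\tau$ is well defined. Let the right tail have mass $m_+$. By the substitution $u=G(x)$, its contribution to $\tau$ is at least

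$$-\frac12\int_0^{m_+}\log(2Ku)\,du=\frac{m_+}2\log\frac e{2Km_+}\ge\frac{m_+}2\log\frac e{2K\gamma}.$$

The same holds for the left tail, so $\tau\ge\frac m2\log\frac e{2K\gamma}\ge\varepsilon^{(3)}$.

For the upper bound, let $g$ be $m$ times the centered Gaussian density of variance $\nu/m$. Thus $-\log g(x)=\frac12\log\frac{2\pi\nu}{m^3}+\frac{mx^2}{2\nu}$. From $\log u\le u-1$ we get $-p\log p\le-p\log g+g-p$. Integrating outside $\mathcal D$, where $g$ has mass at most $m$, gives

$$\tau\le\frac m2\log\frac{2\pi\nu}{m^3}+\frac m2=\frac{3m}2\log\frac cm,\qquad c=(2\pi e\nu)^{1/3}.$$

The right side increases until $m=c/e$, where it attains its maximum $3c/(2e)$. It is therefore at most its value at $\gamma$ if $\gamma\le c/e$, and at most $3\gamma/2$ otherwise. □

With the comparison made in Corollary 5, this gives Theorem 12 of HJ, except that their $\varepsilon^{(4)}$ has $\nu/4$ in place of $\nu$. Their value accounts for only one tail, and it cannot hold in general.

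To see this, fix $\gamma\in(0,1)$ and $\mathcal D=[-1,1]$. Let

$$p(x)=(1-\gamma)\max(0,1-|x|)+\gamma g_s(x),$$

where $g_s$ is the centered Gaussian density of variance $s^2\ge1$. This density is $1$-Lipschitz, with mean zero and variance $\nu=(1-\gamma)/6+\gamma s^2$. As $s\to\infty$,

$$\tau=\frac\gamma2\log\frac{2\pi es^2}{\gamma^2}+o(1)=\frac\gamma2\log\frac{2\pi e\nu}{\gamma^3}+o(1),$$

which exceeds their $\varepsilon^{(4)}$ by $\gamma\log2+o(1)$. Fix a large $s$ and $\delta<1/2$, and let $N\to\infty$ with $T=N^{1/4}$. Then $\sigma,\beta\to0$, so by Theorem 4 their upper bound eventually fails with probability at least $1-\delta>\delta$.

## 5. Discussion

**Sharpness.** The binning term $\beta$ is optimal up to a constant factor. Let $\mathcal D=[0,1]$ and $K=8$, and let $T$ be a multiple of $4$. Take $p(x)=8\,\mathrm{dist}(x,2h\mathbb Z)$ on $[0,\frac12]$ and $p(x)=8(1-2h)(x-\frac12)$ on $[\frac12,1]$. On each of the first $T/2$ bins, the first inequality of eq. (4) has gap

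$$Zh\int_0^1 2u\log(2u)\,du=Zh\big(\log2-\tfrac12\big).$$

The other gaps are nonnegative, so the binning error is at least $\frac12(\log2-\frac12)\beta$.

**Extension to several dimensions.** Let the bins be cubes of side $s$ in $\mathbb R^V$, and let the densities be $K$-Lipschitz for the $\ell_1$ norm. Then eq. (1) holds with $h=s^V$ and $Z=KVs/2$. Theorems 2, 3 and 4 follow by the same proofs, with $\beta=Z|\mathcal D|$. This term has order $T^{-1/V}$. Multiplying the previous example by a uniform density in the other coordinates shows that this order is attained. Hence the one-dimensional rate does not carry over unchanged, contrary to a remark in Section 5 of HJ.

**Tighter bounds.** Eq. (4) is deterministic, so it combines with any bound for discrete entropy. For $N\ge2$ samples on $T$ symbols, the plug-in entropy has error at most

$$\log\Big(1+\frac{T-1}N\Big)+\sqrt{\frac2N\log\frac2\delta}\,\log N$$

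with probability at least $1-\delta$ (Antos & Kontoyiannis, 2001; Paninski, 2003; see Lemma 4 of Pichler et al., 2020). When $\mathcal D$ carries all the mass, this quantity can replace $\sigma$ in eq. (3). In one dimension, $T=\lceil\sqrt N\rceil$ then gives error $\mathcal O(N^{-1/2}\log N)$ for fixed $\delta$. This is the rate of (Pichler et al., 2020), without their boundary condition.

**Concluding Remarks.** The proof of Theorem 4 uses regularity only through the one-sided bound $p\le\bar p_t/h+Z$. It therefore applies to any density that exceeds its bin averages by at most $Z$, with binning term $Z|\mathcal D|$.
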